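\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\MI}{\mathsf{I}}

\begin{document}

\title{The Optimal Cost-Delay Tradeoff for Sparse Reconstruction\\ in Sensor Networks with Packet Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a sink can reconstruct a noisy, frequency-sparse field when sensors on a grid first communicate locally for a limited time and then send few packets over erasure channels. The local processing may be arbitrary, so the packets are nonlinear functions of overlapping sets of readings. We find the minimax error, including its leading constant, in every dimension. Clustering with local thresholding attains it, and no form of consensus or coding across clusters does better. The converse rests on a new information inequality for messages computed from overlapping data. We also show that unlimited feedback from the sink improves the error by at most a constant factor.
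\end{abstract}

\section{Introduction}

In a large sensor network, the links to the sink are expensive, while communication between nearby sensors mainly takes time. It is therefore natural to spend time on local processing in order to send less. The basic design question is how much reconstruction accuracy a given uplink cost and a given local delay can buy.

Lindberg, Graell i Amat, and Wymeersch \cite{LGW} posed this question for a frequency-sparse field on a line, with packet erasures. They bounded the error of two compressed sensing (CS) schemes, based on clustering and on consensus, but gave no converse. Both schemes are linear and suffer from noise folding \cite{AE,CD}. Nonlinear schemes have been studied for machines that hold \emph{independent} samples of a sparse mean. Lower bounds up to constant or logarithmic factors appear in \cite{Shamir,BGMNW,HOW}. Amiraz, Krauthgamer, and Nadler \cite{AKN} showed that rare threshold crossings allow support recovery with little communication, and asked whether their tradeoff is optimal. The lower bounds in this literature use the fact that the law of the messages factorizes over the machines. Local communication destroys this property, since neighbors then share readings and can code jointly. In the plane, three nodes can overlap pairwise as in the number-on-the-forehead model \cite{NW,BGKL,BJKS}.

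In this paper, we solve the problem for overlapping data. Suppose that $N$ sensors observe a field with $K$ frequencies in noise of variance $\sigma^2$, that the delay lets a node hear from $w$ sensors, and that on average $\bar L$ packets of $b$ bits reach the sink. Put $J=\min\{\bar L,N/w\}$. In the bandwidth-constrained regime of Section~\ref{sec:model}, the minimax value of $\E\|\hat{\bm x}-\bm x\|_2^2$ is
\begin{equation}
(1+o(1))\,\frac{\sigma^2KN}{w}\left(\sqrt{\ln\frac{wJ}{b\bar L}}-\sqrt{\ln J}\right)^{2}.\label{eq:main}
\end{equation}
The paper contributes the following.
\begin{itemize}
\item An information inequality for messages with overlapping inputs (Theorem~\ref{thm:overlap}). It shows that no local protocol beats (\ref{eq:main}) (Theorem~\ref{thm:lower}).
\item A clustering scheme that attains (\ref{eq:main}), also when the field has very strong or closely spaced frequencies (Theorem~\ref{thm:upper}).
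\item A lower bound of the same order when the sink has unlimited feedback (Theorem~\ref{thm:feedback}).
\end{itemize}

\emph{Notation:} We write $\lambda=\ln N$ and $e(s)=\exp(2\pi\mathrm{i}s)$. The Euclidean norm of a short vector is $|\cdot|$. Total variation, relative entropy, and mutual information are $\TV$, $\KL$, and $\MI$. The letters $c$ and $C$, without subscripts, denote positive constants that do not depend on $N$ and may change from line to line.

\section{System Model}\label{sec:model}

\subsection{Sensor and Network Model}

There are $N=n^m$ sensors on the grid $\{0,\dots,n-1\}^m$, where $m$ is fixed. Sensor $k$ reads $z_k=x_k+n_k$, with independent noise $n_k\sim\mathcal{CN}(0,\sigma^2)$. The network of \cite{LGW} has $m=1$. We use a complex field to avoid conjugate pairs of frequencies.

Local communication lasts $I$ rounds and has a fixed integer range $R\ge1$. Let $\mathcal B$ be the convex hull of the integer vectors of length at most $R$. Node $k$ can only be influenced by the sensors in $k+I\mathcal B$, which we call its \emph{view}. Conversely, flooding gives an interior node all readings in $k+(I-O(1))\mathcal B$. We put
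\[
w=|I\mathcal B\cap\mathbb Z^m|,\qquad \ell=2RI+1,
\]
so that $w\asymp\ell^m$. The size of local messages is not limited. On the line, $w=\ell$ and two readings per broadcast suffice: in round $i$, node $k$ forwards $z_{k\pm R(i-1)}$.

Afterwards, $L$ packets of $b$ bits are sent to the sink. The senders are scheduled independently of the readings, and a node may be scheduled several times. Each packet is an arbitrary function of the readings in the sender's view and of randomness, which may be shared with everyone. Packets are erased independently with probability $p<1$, and the sink knows which ones arrived. We put
\[
\bar L=(1-p)L,\qquad J=\min\{\bar L,N/w\}.
\]

\subsection{Signal Model}

The field is
\[
x_k=\sum_{\omega\in\mathbb Z_n^m}c_\omega\,e(\omega\cdot k/n).
\]
The class $\mathcal X$ consists of the fields such that at most $K$ coefficients are nonzero, $|c_\omega|\le\sigma N$, and each half-open cube of side $1/\ell$ in the torus contains at most $J^{1/(3m)}$ of the active frequencies $\omega/n$.

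The last condition excludes pulses narrow enough to fall between the views. It is void if $K\le J^{1/(3m)}$. For larger $K$, in the regime below, it holds for all but a vanishing fraction of the supports.

\subsection{Goal}

We want the normalized minimax error
\[
\mathcal E^\star=\inf\sup_{\bm x\in\mathcal X}\frac{\E\|\hat{\bm x}-\bm x\|_2^2}{N\sigma^2}
=\inf\sup_{\bm x\in\mathcal X}\frac{\E\sum_\omega|\hat c_\omega-c_\omega|^2}{\sigma^2},
\]
where the infimum is over all schedules, packets, and decoders. We let $N\to\infty$ with $1\le K\le b$ and
\begin{equation}
w/b=N^{\nu+o(1)},\quad \bar L=N^{\alpha+o(1)},\quad J=N^{\beta+o(1)},\qquad 0<\beta\le\alpha<\nu.\label{eq:regime}
\end{equation}
The condition $K\le b$ agrees with \cite{LGW}, where a packet holds a whole vector of CS measurements. The condition $\alpha<\nu$ says that the sink cannot download even one view. With
\[
\Psi=\big(\sqrt{\nu-\alpha+\beta}-\sqrt\beta\big)^2,
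\]
formula (\ref{eq:main}) reads $\mathcal E^\star=(\Psi+o(1))K\lambda/w$. From now on $\sigma=1$.

\section{Background}

\subsection{Information Measures}

The Hellinger distance, defined by $\Hel^2(P,Q)=1-\int\sqrt{dP\,dQ}$, is a metric that does not increase under processing. Its square is subadditive over products, and $\TV^2\le2\Hel^2$. If $0\le X\le G$, Pinsker's inequality gives
\begin{equation}
\mathrm{Var}(\E[X\mid Y])\le G^2\,\MI(X;Y)/2.\label{eq:pinsker}
\end{equation}

We use the Poisson functional representation of Li and El Gamal \cite{LE}. Let $T_1<T_2<\cdots$ be a unit-rate Poisson process with independent marks $Z^{(1)},Z^{(2)},\ldots$ of law $P$. Let $\Lambda=dQ/dP$, and let $\iota$ be the index that minimizes $T_i/\Lambda(Z^{(i)})$. Then $Z^{(\iota)}$ has law $Q$, and the minimum $\Theta$ is an independent unit exponential variable. Given both, $\iota-1$ is Poisson with mean at most $T_\iota=\Theta\Lambda(Z^{(\iota)})$. Since $\E_Q\Lambda^\theta\ge1$, for each $\theta>0$ there is a constant $C_\theta\ge1$ with
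\begin{equation}
\E\,\iota^\theta\le C_\theta\,\E_Q\Lambda^\theta.\label{eq:pfr}
\end{equation}

\subsection{Sums of Exponentials}

For $g\le n$, let $s=\lceil n/g\rceil$ and $\Omega_g=\{0,s,\dots,(\lfloor n/s\rfloor-1)s\}^m$. Consider a box of sensors with all sides at least $g$. Let $\bm u_\omega$ be the tone $e(\omega\cdot k/n)$ on this box, normalized to unit length. The large sieve \cite{MV}, applied in each coordinate, gives $\sum_{\omega\in\Omega_g}|\langle\bm v,\bm u_\omega\rangle|^2\le2^m\|\bm v\|_2^2$.

The entropy form of the Brascamp--Lieb inequality \cite{CC} states the following. If real unit vectors satisfy $\sum_i\bm u_i\bm u_i^{\mathsf T}\preceq\kappa\bm I$, then the relative entropies of the marginals along the $\bm u_i$, with respect to the standard Gaussian, sum to at most $\kappa$ times the joint relative entropy. (The usual statement has a decomposition of the identity, which is obtained by adding weighted vectors.) Hence, if $P$ is the law of the readings $Z$ in the box and $U_\omega=\mathrm{Re}\langle Z,\bm u_\omega\rangle$, every law $P'$ satisfies
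\begin{equation}
\sum_{\omega\in\Omega_g}\KL(P'_{U_\omega}\|P_{U_\omega})\le2^m\,\KL(P'\|P).\label{eq:BL}
\end{equation}

Nazarov \cite{Naz} proved that a trigonometric polynomial $f$ with $k$ terms satisfies $\sup|f|\le(C/\gamma)^{k-1}\sup_E|f|$ for every subset $E$ of the circle of normalized measure $\gamma$. On the $m$-dimensional torus it follows that
\begin{equation}
\sup|f|\le(C/\gamma)^{m(k-1)}\sup\nolimits_E|f|.\label{eq:naz}
\end{equation}
Indeed, at least a fraction $\gamma/2$ of the lines in the first direction meet $E$ in measure at least $\gamma/2$. Apply Nazarov's bound on these lines and use induction on $m$.

\section{Distributed Thresholding using Clustering}\label{sec:scheme}

\subsection{Cluster Formation and Operation}

The scheme follows the idea of \cite{AKN}: a tone below the local threshold is pushed above it by the noise in a few clusters. Here we must also handle leakage from strong tones, and frequencies that no single cluster can resolve.

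Fix $0<\varepsilon<\beta/3$. Let $\mathcal K=\{-RI,\dots,RI\}^m$, and let $\mathcal T$ be the set of nodes $t$ for which $t+\mathcal K$ lies in the grid. Split $\mathcal T$ into a regular array of $J_0=\lfloor N^{(\beta-\varepsilon)/m}\rfloor^m$ nearly equal boxes. Their sides exceed $\ell$ for large $N$. In box $j$, choose a clusterhead $t_j$ uniformly and independently at random.

Fix a window $\phi:\mathbb R^m\to[0,1]$, supported in the interior of $\mathcal B$, with $\int\phi^2\ge(1-\varepsilon)\mathrm{vol}(\mathcal B)$ and $|\hat\phi(\xi)|\le C\exp(-c\sqrt{|\xi|})$. To obtain one, convolve the indicator of a slightly shrunken $\mathcal B$ with a narrow product of bumps $\exp(-1/(1-s^2))$. A clusterhead $t$ forms
\[
\phi(k/I)\,z_{t+k}+\sqrt{1-\phi(k/I)^2}\;n'_k,\qquad k\in\mathcal K,
\]
where the $n'_k$ are fresh $\mathcal{CN}(0,1)$ variables, and takes the unitary discrete Fourier transform. The noise in its $\ell^m$ frequency bins is white.

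Let $D=\lceil\lambda^{1/(2m)}\rceil$. A \emph{cell} is the set of bins within distance $D$ of a center in $D\mathbb Z^m\cap[0,\ell)^m$. Distances between bins are cyclic and in the maximum norm. With
\[
\tau=\sqrt{(\nu-\alpha+\beta)\lambda},
\]
the clusterhead lists every cell whose vector of coefficients has norm above $\tau-1$, together with that vector quantized to precision $N^{-20}$. The sink finds a field in $\mathcal X$ that fits the lists and deletes its weak coefficients, as specified in Appendix~\ref{app:upper}.

\subsection{Cost and Delay}

The delay is $I$ rounds. Each list is given $\lceil N^{\alpha-\beta+\varepsilon/2}\rceil$ packets, and each packet is sent $\lceil10\lambda/(1-p)\rceil$ times. The total is $N^{\alpha-\varepsilon/2+o(1)}/(1-p)$, which is at most $L$ for large $N$.

\subsection{Reconstruction Performance and Robustness}

Letting $\varepsilon$ tend to zero gives the upper half of (\ref{eq:main}).

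\begin{thm}\label{thm:upper}
In the model of Section~\ref{sec:model}, $\mathcal E^\star\le(\Psi+o(1))K\lambda/w$.
\end{thm}

Appendix~\ref{app:upper} contains the proof.

\section{Arbitrary Processing using Overlapping Views}

\subsection{The Overlap Inequality}

We first consider a general testing problem. Under $P$, the \emph{blocks} $Z_u$ are independent with laws $P_u$. Under each of $d$ alternatives $Q_\omega$, they are independent with likelihood ratios $\Lambda_{u,\omega}(Z_u)$. Assume that, for each $u$ and each law $P'$ of $Z_u$,
\begin{equation}
\sum_\omega\KL\big(P'_{\Lambda_{u,\omega}}\,\|\,(P_u)_{\Lambda_{u,\omega}}\big)\le\kappa\,\KL(P'\|P_u).\label{eq:kappa}
\end{equation}
This holds with $\kappa=1$ if the ratios are independent under $P_u$. The transcript $\Pi$ consists of $L$ messages of $b$ bits, and message $j$ is a function of the blocks in a set $W_j$. Let $\mathcal W$ be the family of distinct sets among the $W_j$.

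\begin{thm}\label{thm:overlap}
Suppose that the blocks can be colored with $h$ colors so that no $W_j$ contains two blocks of one color. Then, for all $G,\Gamma\ge1$ and $\theta>0$,
\begin{multline}
\frac1d\sum_\omega\TV(Q_\omega^\Pi,P^\Pi)^2\le4h^2\bigg(\kappa G^2\Gamma(1+\ln\Gamma)^h\,\frac{bL}{d}
+\max_\omega\sum_uQ_\omega(\Lambda_{u,\omega}>G)\\
+\frac{C_\theta^h}{\Gamma^\theta}\max_\omega\sum_{W\in\mathcal W}\prod_{u\in W}\E_{Q_\omega}\Lambda_{u,\omega}^\theta\bigg),\label{eq:overlap}
\end{multline}
where $Q_\omega^\Pi$ and $P^\Pi$ are the laws of the transcript.
\end{thm}

Appendix~\ref{app:overlap} contains the proof. The point is that $\Gamma$ only has to dominate the likelihood ratio of \emph{one} view. A direct change of measure would pay for the union of all views that contain a block. On the grid this union is about $2^m$ times larger than a view, and the constant in (\ref{eq:main}) would be lost.

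We avoid that loss by generating the data for all $d$ alternatives from one pool of null samples, and then tabulating each message over its own few likely inputs. Evaluating a message on several inputs is a classical device for simultaneous protocols \cite{NW,BGKL,BJKS}. Its combination with the Poisson representation, which makes the table size track the likelihood ratio, appears to be new.

\subsection{Reconstruction Performance and Robustness}

Applied with blocks much smaller than a view, Theorem~\ref{thm:overlap} gives the lower half of (\ref{eq:main}).

\begin{thm}\label{thm:lower}
In the model of Section~\ref{sec:model}, $\mathcal E^\star\ge(\Psi-o(1))K\lambda/w$.
\end{thm}

See Appendix~\ref{app:lower} for the proof.

\subsection{Feedback from the Sink}

Now suppose that, after each packet, the sink may broadcast anything to all nodes and choose the next sender, at no cost and with no delay. Let $\mathcal E^\star_{\mathrm{fb}}\le\mathcal E^\star$ be the resulting minimax error.

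\begin{thm}\label{thm:feedback}
There is $c>0$, depending only on $m$ and $R$, such that $\mathcal E^\star_{\mathrm{fb}}\ge c(\nu-\alpha)^2K\lambda/w$ for large $N$.
\end{thm}

We prove this in Appendix~\ref{app:feedback}.

\section{Results and Discussion}

\subsection{Cost-Delay Tradeoff}

In a large network, where $\bar L\le N/w$, Theorems~\ref{thm:upper} and~\ref{thm:lower} say that cost, delay, and error are related by
\[
\sqrt{\ln\bar L}+\sqrt{\mathcal E^\star w/K}=(1+o(1))\sqrt{\ln(w/b)}.
\]
Delay determines the order of the error, while cost only affects the constant. For example, raising $\alpha$ from nearly $0$ to $\nu/4$ multiplies the cost by a power of $N$ and divides the error by four. By Theorem~\ref{thm:feedback}, feedback does not change this order.

Linear processing behaves differently. With $M$ linear measurements per packet, noise folding keeps the normalized error for $K$-sparse signals at least of order $K/(M\bar L)$, whatever the delay \cite{AE,CD}. For $M\le b$, this exceeds $\mathcal E^\star$ by a factor of at least $N^{\nu-\alpha-o(1)}$. The benefit of delay therefore requires nonlinear local processing.

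\subsection{Robustness to Packet Erasures}

The erasure probability enters (\ref{eq:main}) only through $(1-p)L$, even if $p\to1$. In \cite{LGW}, consensus was more robust than clustering because it spreads each reading over many packets. Theorem~\ref{thm:lower} covers every such way of spreading information. To first order, none of them improves on clusters that repeat their packets.

\section{Conclusion}

We found the minimax reconstruction error of a bandwidth-constrained sensor grid as a function of cost, delay, and erasure probability, over all local protocols. The main tool is an inequality that remains sharp when the senders' data overlap. Our decoder uses exhaustive search, and we have not determined the exact constant with feedback. Networks such as expanders, whose views are not close to unions of a few large blocks, also remain open.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

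All estimates are uniform over $\mathcal X$, and constants may depend on $\varepsilon$.

\emph{Local spectra.} Place frequency $\omega$ at position $\ell\omega/n$ among the bins. At clusterhead $t$, it contributes $c_\omega e(\omega\cdot t/n)\bm v_\omega$ to a given cell. The vector $\bm v_\omega$ has $O(\sqrt\lambda)$ entries and does not depend on $t$. By Poisson summation, its entry in a bin at distance $s$ from $\omega$ has modulus at most
\begin{equation}
C\sqrt w\exp(-c\sqrt s).\label{eq:leak}
\end{equation}
Assign to each $\omega$ a \emph{home} cell whose center is within $D/2$ of it. By Parseval's identity and (\ref{eq:leak}), for large $N$,
\begin{equation}
|\bm v_\omega|^2\ge(1-2\varepsilon)w\quad\text{in the home cell}.\label{eq:home}
\end{equation}

Call $\omega$ \emph{near} a cell if it is within $\lambda^3$ of the center. The other frequencies together contribute less than any power of $1/N$. Up to this error, the mean of the cell is
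\[
F(t)=\sum_{\omega\text{ near}}c_\omega e(\omega\cdot t/n)\bm v_\omega.
\]
For any such sum with $k$ terms,
\begin{equation}
\|F\|^2:=\frac1N\sum_{t\in\mathbb Z_n^m}|F(t)|^2=\sum_{\omega\text{ near}}|c_\omega|^2|\bm v_\omega|^2,\qquad\sup|F|^2\le k\|F\|^2.\label{eq:sup}
\end{equation}

\emph{Delivery of the lists.} At most $K\lambda^{O(1)}$ cells are near an active frequency. Any other cell is listed only if its noise has norm above $\tau-2$. By Gaussian concentration, this has probability at most $e^{-\tau^2}N^{o(1)}$. The cells split into $O(1)$ families of disjoint cells. Chernoff's bound then shows that, except with probability $N^{-10}$, a list has at most
\[
(K+we^{-\tau^2})N^{o(1)}\le bN^{\alpha-\beta+o(1)}
\]
entries, with all coordinates bounded by $N^3$. Each entry takes $\lambda^{O(1)}$ bits, so the list fits into its packets. All copies of a packet are erased with probability at most $N^{-10}$. Hence all lists arrive, except with probability $O(N^{-9})$.

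\emph{Decoder.} A \emph{candidate} is a member of $\mathcal X$ with coefficients in $N^{-20}(\mathbb Z+\mathrm i\mathbb Z)$. Rounding the true coefficients toward zero gives a candidate and changes the error negligibly. In the rest of this proof, $\bm c$ and $F$ refer to that candidate, and $\mathcal S$ is its support.

The sink replaces each listed vector by a uniform point of its quantization cube. It records a blank if that point has norm at most $\tau$ or if the cell is not listed. Let $P_{\bm\mu}$ be the law of a $\mathcal{CN}(\bm\mu,\bm I)$ vector that is blanked when its norm is at most $\tau$.

Divide the boxes into $2^m$ classes by the parities of their indices. Within a class, the windows are disjoint. For one cell and one class, the complete records are therefore within total variation $N^{-10}$ of independent pairs $(t_j,Y_j)$ with $Y_j\sim P_{F(t_j)}$.

Fix a cell. For a candidate $\bm c'$, let $F'$ be its mean function, $k(\bm c')$ its number of active near frequencies, and
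\[
s(\bm c')=\frac12\sum_j\ln\frac{dP_{F'(t_j)}}{dP_{\bm 0}}(Y_j),\qquad
H(\bm c')=\sum_j\E_{t_j}\Hel^2(P_{F(t_j)},P_{F'(t_j)}).
\]
We use the likelihood argument of \cite{BC}. If the sums are restricted to one class, then $\E\exp(s(\bm c')-s(\bm c))\le\exp(-H(\bm c'))$ for the independent pairs. There are at most $N^{44k}$ functions $F'$ with $k$ terms. Apply Markov's inequality with margin $60(k+1)\lambda$, take a union bound, and add over the classes. With $A=60\cdot2^m$, we get, except with probability $O(N^{-9})$,
\begin{equation}
s(\bm c')-s(\bm c)\le-H(\bm c')+A(k(\bm c')+1)\lambda\label{eq:lik}
\end{equation}
for all cells and all candidates.

The sink selects a candidate $\bm c'$ such that, in every cell,
\[
s(\bm c')\ge s(\bm c'')-A(k(\bm c'')+1)\lambda\quad\text{for all candidates }\bm c''.
\]
By (\ref{eq:lik}), $\bm c$ qualifies. Put $\mu_0=\tau-\sqrt{(\beta-2\varepsilon)\lambda}$ and $\mu_1=\sqrt{1+\varepsilon}\,\mu_0$. The output is $\hat c_\omega=c'_\omega$ if $|c'_\omega||\bm v_\omega|\ge\mu_1$ in the home cell, and $\hat c_\omega=0$ otherwise. If a list is missing or no candidate qualifies, the output is zero. The loss is always $O(N^3)$, so the exceptional events are negligible.

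Let $k$ now be the number of near frequencies that are active in $\bm c$ or $\bm c'$. The definition of $\mathcal X$ gives $k\le J^{1/(3m)}N^{o(1)}$. Taking $\bm c''=\bm c$ and using (\ref{eq:lik}), we get $H(\bm c')\le2A(k+1)\lambda$.

\emph{Distance between blanked Gaussians.} We claim that
\begin{equation}
\Hel^2(P_{\bm\mu},P_{\bm\mu'})\ge N^{-o(1)}e^{-(\tau-|\bm\mu|)_+^2}\min\{|\bm\mu-\bm\mu'|,1\}^2.\label{eq:hel}
\end{equation}
Take the open unit ball centered on the ray through $\bm\mu$ at norm $\max\{\tau+1,|\bm\mu|\}$. None of its points is blanked, and the density of $P_{\bm\mu}$ on it is at least $N^{-o(1)}e^{-(\tau-|\bm\mu|)_+^2}$. Half the log-ratio of the two densities is affine, with gradient of norm $|\bm\mu-\bm\mu'|$. Its modulus is thus at least $|\bm\mu-\bm\mu'|/2$ on some sub-ball of radius $1/4$. This sub-ball has volume $N^{-o(1)}$, because the dimension is $O(\sqrt\lambda)$. Integrating over it proves (\ref{eq:hel}).

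With $\Delta=F-F'$, we conclude that in every cell
\begin{equation}
\frac1N\sum_{t\in\mathcal T}e^{-(\tau-\max\{|F(t)|,|F'(t)|\})_+^2}\min\{|\Delta(t)|,1\}^2\le(k+1)N^{-\beta+\varepsilon+o(1)}.\label{eq:star}
\end{equation}

\emph{A coarse bound in all cells.} The nodes outside $\mathcal T$ form a fraction $O(J^{-1/m})$ of the grid. By (\ref{eq:star}) and $\varepsilon<\beta/3$, the fraction of nodes with $|\Delta(t)|>2\tau$ is $o(1/(k+1))$. So (\ref{eq:sup}) gives $\|\Delta\|^2\le4\tau^2+o(1)\|\Delta\|^2$. Together with (\ref{eq:home}), this yields
\begin{equation}
\|\Delta\|^2=O(\lambda)\ \text{in every cell},\qquad|c_\omega-c'_\omega|^2=O(\lambda/w)\ \text{for every }\omega.\label{eq:coarse}
\end{equation}

\emph{A fine bound in most cells.} Call a cell \emph{crowded} if $k>\lambda^{4m}$, or if more than $D^{1/3}$ frequencies active in $\bm c$ or $\bm c'$ lie within $2D$ of its center. Each frequency is near $O(\lambda^{3m})$ cells and within $2D$ of $O(1)$ centers. Hence only $o(K)$ cells are crowded.

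Consider an uncrowded cell with $\max\{\|F\|,\|F'\|\}\ge\mu_1$. By (\ref{eq:sup}), we have $\max\{|F(t)|,|F'(t)|\}\ge\mu_0$ on at least a fraction $c\lambda^{-4m}$ of the grid. By (\ref{eq:star}), the nodes of $\mathcal T$ where this holds and $|\Delta(t)|>N^{-\varepsilon/4}$ form a fraction at most $N^{-\varepsilon/2+o(1)}$. Thus $|\Delta|\le N^{-\varepsilon/4}$ on a set $E$ of density at least $c\lambda^{-4m}$.

Let $\Delta_0$ be the part of $\Delta$ with frequencies within $2D$ of the center. By (\ref{eq:leak}) and (\ref{eq:coarse}), $|\Delta-\Delta_0|\le\lambda^{O(1)}e^{-c\sqrt D}$. Hence $|\Delta_0|\le e^{-c\sqrt D}$ on $E$, with a smaller $c$.

Extend $\Delta_0$ to real $t$, using the integer representatives of the frequencies closest to the center. Factoring out the center frequency shows that $|\Delta_0|$ has Lipschitz constant $\lambda^{O(1)}/\ell$. Since $\ell$ is at least a power of $N$, the bound persists on $E+[0,1)^m$. Applying (\ref{eq:naz}) to each coordinate gives
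\[
\sup|\Delta_0|\le\lambda^{O(D^{1/3})}e^{-c\sqrt D}=o(1).
\]
In particular, $|c_\omega-c'_\omega||\bm v_\omega|=o(1)$ for every $\omega$ with this home cell.

\emph{Total error.} Take $\bm v_\omega$ in the home cell of $\omega$. If that cell is uncrowded, then either the last estimate holds, or both $|c_\omega||\bm v_\omega|$ and $|c'_\omega||\bm v_\omega|$ are below $\mu_1$. In both cases, $|\hat c_\omega-c_\omega||\bm v_\omega|$ is at most $\mu_1+o(1)$ for $\omega\in\mathcal S$, and zero otherwise. If the cell is crowded, the same bounds hold with the extra term $|c_\omega-c'_\omega||\bm v_\omega|$. By (\ref{eq:coarse}), the squares of these extra terms sum to $o(K\lambda)$. The triangle inequality and (\ref{eq:home}) give
\[
\sum_\omega|\hat c_\omega-c_\omega|^2\le(1+o(1))\frac{1+\varepsilon}{1-2\varepsilon}\Big(\sqrt{\nu-\alpha+\beta}-\sqrt{\beta-2\varepsilon}\Big)^2\frac{K\lambda}{w}.
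\]
Letting $\varepsilon\to0$ completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:overlap}}\label{app:overlap}

\emph{One color at a time.} Fix $\omega$. In hybrid $i$, the blocks of the first $i$ colors follow $Q_\omega$ and the others follow $P$. For a block $t$ of color $i$, let $\Pi_t$ consist of the $L_t$ messages with $t\in W_j$. Given the blocks of the other colors, consider the two laws of $\Pi_t$ that arise when $Z_t$ follows $P$ or $Q_\omega$. Let $\delta_{t,\omega}$ be their squared Hellinger distance, averaged over the other blocks as in hybrid $i-1$.

Given the blocks of the other colors, the groups $\Pi_t$ of color $i$ are independent in both hybrids $i-1$ and $i$, and all other messages are constant. The squared Hellinger distance between the transcripts of these hybrids is thus at most the sum of $\delta_{t,\omega}$ over color $i$. By the triangle and Cauchy--Schwarz inequalities,
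\begin{equation}
\TV(Q_\omega^\Pi,P^\Pi)^2\le2h\sum_t\delta_{t,\omega}.\label{eq:hybrid}
\end{equation}

\emph{One table for all alternatives.} Fix a block $t$ of color $i$. For each block $u$ of another color, take an independent Poisson process with marks $Z_u^{(1)},Z_u^{(2)},\ldots$ of law $P_u$. Let $\mathcal R$ denote all these processes. They are independent of $Z_t$.

If the color of $u$ is less than $i$, let $\iota_{u,\omega}$ be the index that the Poisson representation selects for $\Lambda_{u,\omega}$. Otherwise let $\iota_{u,\omega}=1$. For each $\omega$, the selected marks have exactly the law used to define $\delta_{t,\omega}$.

For each message $j$ with $t\in W_j$, and each tuple of positive integers $(k_u)_{u\in W_j\setminus\{t\}}$ with $\prod_uk_u\le\Gamma$, evaluate the message on $Z_t$ and the marks $Z_u^{(k_u)}$. Let $Y$ be the table of all these values. There are at most $\Gamma(1+\ln\Gamma)^h$ tuples per message. The table does not depend on $\omega$. With $Z_t\sim P_u$ for $u=t$, apply (\ref{eq:kappa}) to the posterior law of $Z_t$ to get
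\begin{equation}
\sum_\omega\MI(\Lambda_{t,\omega};Y\mid\mathcal R)\le\kappa\,\MI(Z_t;Y\mid\mathcal R)\le\kappa\,bL_t\,\Gamma(1+\ln\Gamma)^h.\label{eq:table}
\end{equation}

Call $\mathcal R$ \emph{good} for $\omega$ if $\prod_{u\in W\setminus\{t\}}\iota_{u,\omega}\le\Gamma$ for every $W\in\mathcal W$ containing $t$. In that case $\Pi_t$, evaluated on $Z_t$ and the marks selected for $\omega$, can be read from the table. By independence, (\ref{eq:pfr}), and Markov's inequality, $\mathcal R$ fails to be good with probability at most
\[
q_{t,\omega}=C_\theta^h\,\Gamma^{-\theta}\sum_{W\ni t}\prod_{u\in W}\E_{Q_\omega}\Lambda_{u,\omega}^\theta.
\]

\emph{From information to distance.} Condition on $\mathcal R$ and write $\Lambda=\Lambda_{t,\omega}$. The likelihood ratio of the table is $\E[\Lambda\mid Y]=\varrho'+\varrho''$, where
\[
\varrho'=\E[\min\{\Lambda,G\}\mid Y],\qquad\varrho''=\E[(\Lambda-G)_+\mid Y].
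\]
Here $1-\E\varrho'=\E\varrho''\le Q_\omega(\Lambda>G)$. The squared Hellinger distance between the two laws of the table is
\[
\tfrac12\E\big(\sqrt{\varrho'+\varrho''}-1\big)^2\le\E(\varrho'-1)^2+\E\varrho''\le\mathrm{Var}(\varrho')+2Q_\omega(\Lambda>G).
\]
Use data processing when $\mathcal R$ is good, apply (\ref{eq:pinsker}), and average over $\mathcal R$:
\[
\delta_{t,\omega}\le q_{t,\omega}+\tfrac12G^2\,\MI(\Lambda_{t,\omega};Y\mid\mathcal R)+2Q_\omega(\Lambda_{t,\omega}>G).
\]
Finally, average over $\omega$ using (\ref{eq:table}) and sum over $t$. Since $\sum_tL_t\le hL$ and $|W|\le h$, inequality (\ref{eq:hybrid}) gives (\ref{eq:overlap}).\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $0<r<\Psi$, so that $r+2\sqrt{r\beta}<\nu-\alpha$, and let $a^2=r\lambda/w$. Fix a small $\varepsilon>0$ and put $g=\lfloor\varepsilon\ell\rfloor$.

\emph{One more tone cannot be detected.} Let $P$ be the law of the readings for an arbitrary fixed field. For $\omega\in\Omega_g$, let $Q_\omega$ be the law after adding $a\,e(\omega\cdot k/n)$. There are $d\asymp w$ alternatives. We show that, uniformly in the field and the protocol,
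\begin{equation}
\frac1d\sum_\omega\TV(Q_\omega^\Pi,P^\Pi)=o(1),\label{eq:hidden}
\end{equation}
where $\Pi$ is everything the sink sees. The same proof applies with $-a$.

Condition on the randomness of the protocol and on the erasures. Except with probability $1/\lambda$, at most $\lambda\bar L$ packets arrive. Cut each axis into intervals of length between $g$ and $2g$, and use their products as blocks. Let $W_j$ be the set of blocks that meet the view behind the $j$th received packet, and discard blocks that lie in no $W_j$.

Coloring by the block indices modulo $\lceil\ell/g\rceil+1$ uses a bounded number $h$ of colors. The number of remaining blocks and the size of $\mathcal W$ are both $O(\min\{\lambda\bar L,N/w\})$, hence at most $N^{\beta+o(1)}$. By (\ref{eq:BL}), condition (\ref{eq:kappa}) holds with $\kappa=2^m$.

Let $\rho_u$ be $a^2$ times the size of block $u$. Under $Q_\omega$, the variable $\ln\Lambda_{u,\omega}$ is Gaussian with mean $\rho_u$ and variance $2\rho_u$, so
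\[
\E_{Q_\omega}\Lambda_{u,\omega}^\theta=e^{\theta(\theta+1)\rho_u}.
\]
The blocks meeting a view lie within distance $O(\varepsilon\ell)$ of it, and $\mathcal B$ is convex. Thus, with $C$ independent of $\varepsilon$,
\[
\rho_u\le\rho_0:=C\varepsilon\lambda,\qquad\sum_{u\in W}\rho_u\le\rho:=(1+C\varepsilon)r\lambda.
\]
Put $y=(\beta+\varepsilon)\lambda$ and choose
\[
\theta=\sqrt{y/\rho},\qquad\ln\Gamma=\rho+2\sqrt{\rho y},\qquad\ln G=\rho_0+2\sqrt{\rho_0y}.
\]
Then $\theta$ is a constant, $\Gamma^{-\theta}e^{\theta(\theta+1)\rho}=e^{-y}$, and $Q_\omega(\Lambda_{u,\omega}>G)\le e^{-y}$. The last two terms of (\ref{eq:overlap}) are at most $N^{-\varepsilon+o(1)}$. The first is at most
\[
N^{r+2\sqrt{r\beta}-(\nu-\alpha)+O(\sqrt\varepsilon)+o(1)},
\]
which tends to zero if $\varepsilon$ is small enough. This proves (\ref{eq:hidden}).

\emph{From detection to reconstruction.} Choose distinct $\omega_1,\dots,\omega_K\in\Omega_g$ uniformly at random, with coefficients $s_ia$ for independent uniform signs $s_i$. The resulting field is in $\mathcal X$. Let $u_i$ be $\mathrm{Re}\,\hat c_{\omega_i}$ clipped to $[-a,a]$. Then
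\[
|\hat c_{\omega_i}-s_ia|^2\ge(u_i-s_ia)^2\ge a^2-2as_iu_i.
\]
Given the other tones, $\omega_i$ is uniform on at least $d/2$ frequencies, since $K=o(d)$. Applying (\ref{eq:hidden}) with both signs gives $\E s_iu_i=o(a)$. Hence $\mathcal E^\star\ge(1-o(1))Ka^2$. Letting $r\to\Psi$ completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:feedback}}\label{app:feedback}

Constants here depend only on $m$ and $R$. By the last step of Appendix~\ref{app:lower}, it suffices to prove (\ref{eq:hidden}) with $g=\ell$ and $r=c(\nu-\alpha)^2$ for a small $c$.

Use blocks with sides between $\ell$ and $2\ell$, colored by the $2^m$ parities of their indices. As before, $Q_\omega(\Lambda_{u,\omega}>G)\le N^{-2}$ for some $G=N^{O(\sqrt r)}$. Condition each block under $Q_\omega$ on $\Lambda_{u,\omega}\le G$. This changes $Q_\omega$ by at most $1/N$ in total variation. The new likelihood ratios, written $\Lambda_u$, are functions of the old ones and are bounded by $\Gamma=2G$.

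Fix the randomness and the erasure pattern, so that $\Pi$ has at most $B=b\lambda\bar L$ bits, except with probability $1/\lambda$. Each event $\{\Pi=\pi\}$ is an intersection of conditions on single views. Therefore, given $\Pi$ and the other colors, the blocks of one color are independent. Moreover, the conditional law of block $t$ depends only on $\Pi$ and the adjacent blocks.

Let $Z_{-t}$ denote all blocks except $t$, and put
\[
\varrho_t=\E_P[\Lambda_t\mid\Pi,Z_{-t}],\qquad\delta_\omega=\sum_t\E_P(\varrho_t-1)^2.
\]
By conditional independence, the quantities $\MI(Z_t;\Pi\mid Z_{-t})$ sum to at most $B$ over each color. So (\ref{eq:pinsker}) and (\ref{eq:BL}) give
\begin{equation}
\frac1d\sum_\omega\delta_\omega\le C\Gamma^2B/d\le\Gamma^2N^{-(\nu-\alpha)+o(1)}.\label{eq:delta}
\end{equation}

\emph{One color.} Fix $\omega$, and let $P_i$ be the joint law of transcript and blocks in hybrid $i$. With sums and products over the blocks of color $i$, put
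\[
S=\sum_t(\varrho_t-1),\qquad V_i=\sum_t(\varrho_t-1)^2,\qquad v_i=\E\min\{V_i,1\},\qquad X_\pm=\prod_t\Big(1\pm\frac{\varrho_t-1}{2\Gamma}\Big).
\]
Expectations in this step are under $P_{i-1}$. The variables $X_\pm$ are conditional expectations of $\prod_t(1\pm(\Lambda_t-1)/(2\Gamma))$, so $\E X_\pm=1$. Also $\sqrt{X_+X_-}\ge1-\min\{V_i,1\}$, which gives $\E(\sqrt{X_+}-\sqrt{X_-})^2\le2v_i$.

On the event $V_i\le1/4$, taking logarithms shows that
\[
\big|\sqrt{X_+}-\sqrt{X_-}\big|\ge\frac{|S|-V_i}{4\Gamma},\qquad\prod_t\varrho_t\ge1-|S|-V_i.
\]
On the transcript and the blocks of the other colors, $P_i$ has density $\prod_t\varrho_t$ with respect to $P_{i-1}$. The total variation between these two marginals is therefore
\begin{equation}
\E\Big(1-\prod_t\varrho_t\Big)_+\le4v_i+\E\big[|S|+V_i;\,V_i\le1/4\big]\le C\Gamma\sqrt{v_i}.\label{eq:color}
\end{equation}
This plays the role of the Hellinger decomposition in \cite{BGMNW}.

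\emph{All colors.} It remains to bound $v_i$, which is defined under a hybrid, by $\delta_\omega$, which is defined under $P$. Let $\tilde P_0=P$. Obtain a sub-probability $\tilde P_i$ from $\tilde P_{i-1}$ as follows. Discard the outcomes with $V_i>1/4$. Then redraw the blocks of color $i$ from their conditional law under $P_i$, given $\Pi$ and the other colors. By (\ref{eq:color}), the distances $\eta_i=\|\tilde P_i-P_i\|_1$ satisfy
\[
\eta_i\le\eta_{i-1}+C\Gamma\sqrt{v_i},\qquad\eta_0=0.
\]

On the outcomes that are kept, each block is redrawn with density $\Lambda_t/\varrho_t\le2\Gamma$ relative to its conditional law under $P$. Let $f\ge0$ depend on $\Pi$ and on $k$ blocks, and let $f'$ be its conditional expectation under $P$ given $\Pi$ and the colors other than $i$. Then
\[
\int f\,d\tilde P_i\le(2\Gamma)^k\int f'\,d\tilde P_{i-1}.
\]
The function $f'$ depends on $\Pi$ and at most $3^mk$ blocks, and $\E_Pf'=\E_Pf$. Iterate this at most $2^m$ times, starting from $f=(\varrho_t-1)^2$. We obtain $\int V_i\,d\tilde P_{i-1}\le\Gamma^C\delta_\omega$, and hence $v_i\le\eta_{i-1}+\Gamma^C\delta_\omega$.

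The two recursions give $\eta_{2^m}\le\Gamma^C\delta_\omega^{\,c'}$ for a constant $c'\in(0,1)$. Redrawing never changes the transcript, so the transcript marginal of $\tilde P_{2^m}$ is dominated by $P^\Pi$. Hence $\TV(Q_\omega^\Pi,P^\Pi)\le\eta_{2^m}$. By Jensen's inequality and (\ref{eq:delta}), the average over $\omega$ is at most
\[
N^{C\sqrt r-c'(\nu-\alpha)+o(1)}.
\]
This tends to zero for $r=c(\nu-\alpha)^2$ with $c$ small enough.\hfill$\square$

\end{document}
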